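\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\begin{document}
\title{Popularity and market concentration in location games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether competition among many firms dissolves the concentration created by popularity. We extend to $n$ firms the location game of Fournier and Schr\"oder, with uniform consumers, linear distance costs, popularity weight $a$ and pessimistic firms. The answer changes abruptly at $a=\frac27$. For $a\le\frac27$, no firm is more than $16$ times as large as another in any Nash equilibrium. For $a>\frac27$ and all large $n$, there is an equilibrium in which a bounded number of firms serve everybody, although the excluded firms can relocate for free. We compute the smallest such number exactly. It is one for $a\ge\frac13$, two for $\frac{7-\sqrt{33}}4\le a<\frac13$, and it diverges like $(a-\frac27)^{-1/2}$ as $a$ decreases to $\frac27$.
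\end{abstract}

\section{Introduction}

When consumers like what others buy, success feeds on itself and a few sellers may end up with the whole market. Diversity of tastes works in the opposite direction, since a small firm can look for a niche that the large ones neglect. This paper asks which force prevails when competitors are numerous and can change their products at no cost.

\medskip\noindent\underline{First motivating example:} Hundreds of free applications offer variants of one service, and users value both a good fit and a large community. Can three of them keep all the users, while no other developer can find a design that is sure to attract anyone?

\medskip\noindent\underline{Second motivating example:} Many parties run in a proportional election with no legal threshold, and voters are drawn to parties that poll well. How strong must this attraction be for a two-party system to be an equilibrium?

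\medskip\noindent\textbf{Our model.} We use the game of Fournier and Schr\"oder \cite{FS}, with $n$ firms instead of two. Firms locate on $[0,1]$. Consumers are uniformly distributed and value a firm at $a$ times its market share, minus its distance. The same locations can produce several market equilibria. Firms are pessimistic: they evaluate a move by the worst market equilibrium that can follow it.

\medskip\noindent\textbf{Our results.} In the duopoly, a firm can be left without customers exactly when $a\ge\frac12$ \cite[Propositions 3.6 and 3.7]{FS}. There is a reason to expect the same threshold for every $n$. A firm with share $s$ can keep out a rival only within distance $as$, so each market equilibrium protects a set of length at most $2a$. However, different market equilibria protect different sets, and an excluded firm fears all of them. We find three regimes.

\begin{itemize}
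\item If $a\le\frac27$, all shares lie between $\frac1{16n}$ and $\frac{16}n$ in every Nash equilibrium (Proposition \ref{pro:weak}). The constant stays bounded up to and including the threshold.
\item If $\frac27<a<\frac13$ and $n$ is large, the least number of firms with customers in a Nash equilibrium is an explicit integer $N(a)\ge2$ that does not depend on $n$ (Theorem \ref{th:main}). For large $n$, the largest possible market share is of order $\sqrt{a-2/7}$ (Proposition \ref{pro:share}).
\item If $a\ge\frac13$, monopoly is an equilibrium for every $n\ge3$ (Proposition \ref{pro:mono}).
\end{itemize}

Adding competitors can therefore make concentration easier to sustain. A firm without customers still matters, because consumers could coordinate on it after somebody else moves. This has a welfare consequence: for $a>\frac14$ and $n\ge5$, the social optimum is an equilibrium if and only if $a\ge\frac13$, whereas the duopoly needs $a\ge\frac12$.

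Our bounds hold for all equilibria, and our constructions show what is possible. We apply no stability refinement to market equilibria, and we do not study the existence of Nash equilibria for $a\le\frac27$. In that range we prove a guarantee that holds at every profile of locations.

\medskip\noindent\textbf{Related literature.} The model, the pessimistic behavior and the observation that a firm near a popular rival risks losing everything come from \cite{FS}, which treats two firms. Without popularity, the equilibrium conditions of Eaton and Lipsey \cite{EL} imply that no firm is more than twice as large as another. Our bound tends to this factor as $a\to0$. Location games with many firms have also been studied under congestion \cite{Ko,PSV}, and with consumers who value the number of facilities at a site \cite{ALP}. Neither effect rewards a firm for having more customers.

A bound on the number of active firms that survives arbitrarily many competitors recalls the natural oligopolies of Shaked and Sutton \cite{SS}, which rest on quality differences and price competition. Deterrence by many products recalls Schmalensee \cite{Sc}, where entry has a fixed cost. Our firms are identical, set no prices and have no costs.

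It is well known that network effects can leave firms inactive or corner a market \cite{KS,GST}. It is also known that an adverse coordination of consumers or voters can deter a deviation \cite{Be,FSW}. We use this idea and determine exactly how much exclusion it can sustain in the location game. We know of no earlier version of the thresholds above.

\section{The model}

There are $n\ge2$ firms, and firm $i$ selects $x_i\in[0,1]$. A unit mass of consumers is uniform on $[0,1]$. When firm $i$ has market share $s_i$, it gives consumer $v$ the utility
\[
u_v^i=\theta+as_i-|v-x_i|,
\]
where $a\in(0,1)$ and $\theta\ge1$. Every consumer buys one unit, and the payoff of a firm is its share.

\begin{definition}[Market equilibrium]
A vector $s$ is a market equilibrium for $x$ if $[0,1]$ can be partitioned into sets $A_1,\dots,A_n$ of measures $s_1,\dots,s_n$ such that $u_v^i\ge u_v^j$ for all $i,j$ and all $v\in A_i$. Firm $i$ is active if $s_i>0$.
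\end{definition}

\begin{definition}[Nash equilibrium]
A pair $(x,s)$ is a Nash equilibrium (NE) if $s$ is a market equilibrium for $x$ and, for every firm $i$ and every $y\in[0,1]$, some market equilibrium $s'$ for $(y,x_{-i})$ has $s'_i\le s_i$.
\end{definition}

For $n=2$ this is the equilibrium of pessimistic firms in \cite{FS}. If firms value a move at more than its worst case, there can only be fewer equilibria. Our necessary conditions therefore apply to such firms as well.

\begin{example}
Let $a=\frac13$, $x=(\frac13,\frac23,\frac23)$ and $s=(1,0,0)$. Suppose that firm $3$ moves to $y$. If $y\le\frac23$, all consumers can stay with firm $1$. If $y\ge\frac13$, all consumers can switch to firm $2$. Firm $3$ expects nothing in either case, and the same holds for firm $2$. Thus $(x,s)$ is an NE. With only two firms, monopoly is impossible at this value of $a$.
\end{example}

\section{Concentration in Nash equilibria}

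\subsection{Zones of market equilibria}

Given a market equilibrium, put $r_i=as_i$ and call $Z_i=[x_i-r_i,x_i+r_i]$ the \emph{zone} of firm $i$. It is the set of points where $u_v^i\ge\theta$. For $a<\frac13$ we use the parameter
\[
k=\frac1a-2>1,\qquad\text{so that}\qquad s_i=(k+2)r_i .
\]
The values $a=\frac13$ and $a=\frac27$ correspond to $k=1$ and $k=\frac32$.

A nonempty finite set $X\subset[0,1]$ cuts the market into closed intervals, called \emph{gaps}. The gaps $[0,\min X]$ and $[\max X,1]$ are \emph{outer}, and the others are \emph{inner}. The \emph{size} of an inner gap is its length, and the size of an outer gap is twice its length. We write $g>0$ for the largest size.

Let $B=[z-r,z+r]$ with $z\in X$ and $r\ge0$, and let $p=\max(X\cap B)$. We say that $B$ \emph{ends on the right} in the gap that starts at $p$, with \emph{overshoot} $e=z+r-p\in[0,r]$. If this gap has size $G$, the \emph{right margin} of $B$ is
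\[
\mu^+(B)=\begin{cases}G-e&\text{if the gap is inner,}\\ G-2e&\text{if the gap is outer.}\end{cases}
\]
It equals the distance from $B$ to the next point of $X$ in the first case, and $2(1-z-r)$ in the second. The left margin $\mu^-(B)$ is defined symmetrically.

\begin{definition}[Admissible interval]
The interval $B$ is admissible for $X$ if $2kr\le\mu^-(B)+\mu^+(B)$.
\end{definition}

\begin{proposition}\label{pro:zone}
Let $s$ be a market equilibrium for $x$.
\begin{enumerate}
\item[(i)] Every inactive firm lies in the zone of an active firm.
\item[(ii)] If further firms are placed inside the zones, then $s$, completed by zeros, is a market equilibrium.
\item[(iii)] Let $a<\frac13$ and let $X$ be a set of occupied locations containing $x_i$. The customers of firm $i$ lie in $[x_i-r_i-\frac12\mu^-(Z_i),\,x_i+r_i+\frac12\mu^+(Z_i)]$, and $Z_i$ is admissible for $X$.
\end{enumerate}
\end{proposition}

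Part (iii) says that a large zone needs empty space next to it. A firm must attract customers from outside its zone, and it loses them if a rival stands nearby, even an inactive one.

\begin{proof}
(i) Otherwise, all consumers close to the inactive firm would strictly prefer it to every active firm, and some inactive firm would have a positive share.

(ii) If $y\in Z_j$, then $-|v-y|\le r_j-|v-x_j|$ for all $v$.

(iii) Let $q$ be the first point of $X$ to the right of $Z_i$. Every $v>\frac12(x_i+r_i+q)$ satisfies $-|v-q|>x_i+r_i-v$, and so strictly prefers a firm at $q$ to firm $i$. If there is no such $q$, the right end of the stated interval is $1$. The left side is symmetric. Hence $(k+2)r_i\le2r_i+\frac12(\mu^-(Z_i)+\mu^+(Z_i))$.
\end{proof}

Consider an admissible interval of radius $r$. Suppose that it ends on one side in a gap of size $G$ with overshoot $e$, and on the other side in a gap of size $H$. Since $e\le r$, the definition gives
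\begin{equation}\label{eq:basic}
r\le\frac gk\qquad\text{and}\qquad(2k+1)e\le G+H.
\end{equation}
An interval centered in $X$ that contains an inner gap has radius at least the length of that gap. Therefore \emph{no admissible interval contains an inner gap longer than $g/k$}.

The following claim gives a guaranteed share to a firm that can stay out of all admissible intervals. It is proved in the appendix.

\medskip\noindent\textbf{Claim 1.} \emph{Let $a<\frac13$ and let $X$ be the set of locations of the rivals of firm $i$. Consider a gap of size $G>g/k$ that is outer, or that contains a point lying in no admissible interval. Then firm $i$ has a location at which every market equilibrium satisfies}
\[
r_i\ge\frac{kG-g}{k(2k+5)}.
\]

\subsection{Weak popularity}

\begin{proposition}\label{pro:weak}
Let $a\le\frac27$ and let $s$ be a market equilibrium for arbitrary locations $x$. Every firm $i$ has a location at which its share, in every market equilibrium, is at least
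\[
\frac{1-3a}{2+a}\,\max_{j\ne i}s_j\ \ge\ \frac1{16}\max_{j\ne i}s_j .
\]
In particular, every NE satisfies $\frac1{16n}\le s_i\le\frac{16}n$ for all $i$.
\end{proposition}

A large firm can exist only if there is a large gap somewhere. When popularity is weak, no reaction of the consumers can deny that gap to a small firm.

\begin{proof}
Let $X$ be the set of locations of the rivals of $i$, and take the leftmost gap of size $g$. We check that Claim 1 applies to it. This is immediate if the gap is outer.

If it is inner, no admissible interval contains it. All gaps to its left have size at most some $g'<g$. Since $k\ge\frac32$, inequality \eqref{eq:basic} bounds the overshoots into it by $\frac{g+g'}{2k+1}<\frac g2$ from the left, and by $\frac{2g}{2k+1}\le\frac g2$ from the right. Points just to the left of its midpoint thus lie in no admissible interval.

By Claim 1, firm $i$ can secure the radius
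\begin{equation}\label{eq:secure}
\frac{(k-1)g}{k(2k+5)}.
\end{equation}
By \eqref{eq:basic}, every rival has $r_j\le g/k$ in $s$. Finally, $\frac{k-1}{2k+5}=\frac{1-3a}{2+a}\ge\frac1{16}$. The last assertion follows because the average share is $\frac1n$.
\end{proof}

\subsection{Intermediate popularity}

For $\frac27<a<\frac13$, define
\[
\varphi=\arccos\Big(\frac1a-\frac52\Big),\qquad
\psi=\arctan\Big(\frac{2-2a}{2-3a}\sin\varphi\Big),\qquad
\nu=\frac{\pi-2\psi}{\varphi},\qquad N(a)=\lceil\nu\rceil .
\]

\begin{theorem}\label{th:main}
Let $\frac27<a<\frac13$.
\begin{enumerate}
\item[(i)] Every NE has at least $\min\{n,N(a)\}$ active firms.
\item[(ii)] If $n\ge2N(a)(N(a)+1)$, some NE has exactly $N(a)$ active firms.
\end{enumerate}
\end{theorem}

Put $\delta=7-\frac2a=2-2\cos\varphi$. As $a$ decreases to $\frac27$, we have $\varphi\sim\sqrt\delta$ and $\psi\to0$, so $N(a)\sim\pi/\sqrt\delta$. Here are some values.
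\[
\begin{array}{c|ccccc}
a&0.32&0.31&0.30&0.29&0.286\\\hline
N(a)&2&3&4&8&36
\end{array}
\]

The reason for the divergence is the following. To keep a rival out of a gap, the adjacent firms must be able to grow, and they grow by serving the next gaps on either side. These gaps must be defended in turn. Near $a=\frac27$, the neighbors of a gap must be almost as large as the gap itself. Gaps can then shrink only slowly towards the ends of the market, and many of them are needed.

To make this precise, put
\[
\lambda=2k-1=2\cos\varphi,\qquad F=\frac{2k+2}{k(2k+3)}<1,\qquad\text{so that}\qquad\frac{1+F}{2k+1}=\frac{k+2}{k(2k+3)}.
\]
For an integer $m\ge2$ and $0\le j\le m$, let $w_j=\cos\big((j-\frac m2)\varphi\big)$. Then $w_j=w_{m-j}$ and $w_{j-1}+w_{j+1}=\lambda w_j$. The appendix proves the following facts.

\medskip\noindent\textbf{Claim 2.}
\emph{\begin{enumerate}
\item[(a)] We have $1<\nu<\pi/\varphi-1$. Moreover, $\nu>2$ if and only if $2k^2+k>4$.
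\item[(b)] If $m<\nu$, all $w_j$ are positive and $w_{j\pm1}>Fw_j$ for $1\le j\le m-1$.
\item[(c)] If $m=\lceil\nu\rceil$, all $w_j$ are positive and $w_0\le Fw_1$.
\end{enumerate}}

In particular, $N(a)\ge2$, with equality exactly when $a\ge\frac{7-\sqrt{33}}4\simeq0.314$.

\begin{proof}[Proof of Theorem \ref{th:main}(i)]
We may assume that some firm $i$ is inactive. Let $X$ be the set of locations of its rivals. Wherever $i$ moves, it is inactive in some market equilibrium. By Proposition \ref{pro:zone}, the intervals admissible for $X$ therefore cover $[0,1]$.

Call an inner gap a \emph{barrier} if no admissible interval contains it. The barriers split $X$ into $m$ \emph{blocks}, and an admissible interval meets only one block. The zones of the active firms are admissible and cover $X$, so at least $m$ firms are active. It remains to show that $m\ge\nu$.

First, $m\ge2$. Indeed, suppose that $[0,\min X]$ has size $g$. An admissible interval containing $0$ has radius $r\ge g/2$ and a nonpositive left margin. This gives $kg\le2kr\le g$, which is false. The other outer gap is symmetric. So a gap of size $g$ is inner, and it is a barrier.

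Now suppose that $2\le m<\nu$. By Claim 2(a), $k>\frac{\sqrt{33}-1}4$, so $4k^2>5$. Let $G_1,\dots,G_{m-1}$ be the lengths of the barriers from left to right, and put $G_0=G_m=0$. The next claim, proved in the appendix, limits the help that a firm can get from gaps other than barriers.

\medskip\noindent\textbf{Claim 3.} \emph{Suppose that $4k^2\ge5$ and that the admissible intervals cover $[0,1]$. An admissible interval that ends on the right in barrier $j$ has an overshoot $e$ with}
\[
(2k+1)e\le G_j+\max\{G_{j-1},FG_j\}.
\]
\emph{The same holds on the left, with $G_{j+1}$ in place of $G_{j-1}$.}

\medskip Barrier $j$ is covered by overshoots from its two sides. Adding the two bounds gives
\[
\lambda G_j\le\max\{G_{j-1},FG_j\}+\max\{G_{j+1},FG_j\}.
\]
We conclude by a discrete maximum principle. Let $t=\max_jG_j/w_j>0$, and let $j$ be the smallest index attaining this maximum. By Claim 2(b), the first term on the right is strictly less than $tw_{j-1}$, and the second is at most $tw_{j+1}$. Hence $\lambda G_j<t\lambda w_j=\lambda G_j$, a contradiction.
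\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}(ii)]
Let $m=N(a)$. We construct $m+1$ market equilibria, each with $m$ active firms, whose zones together cover $[0,1]$.

\medskip\noindent\emph{Step 1: the clusters.} Put $G_j=w_j$ for $1\le j\le m-1$, and now put $G_0=G_m=Fw_1$. By Claim 2(c), for $1\le j\le m-1$,
\[
G_{j-1}+G_{j+1}\ge\lambda G_j\qquad\text{and}\qquad G_{j\pm1}\le2G_j .
\]
Define $e_j=\frac{G_{j-1}+G_j}{2k+1}$ for $1\le j\le m$. Then
\begin{equation}\label{eq:e}
e_j<G_j\le e_j+e_{j+1}\quad(1\le j\le m-1),\qquad e_{j-1}\le2e_j\quad(2\le j\le m-1).
\end{equation}
With $c=G_1/(2k)$, we also have $e_1=\frac{2k+4}{2k+3}\,c\in[c,2c]$.

Lay out closed intervals $C_1,\dots,C_m$, called clusters, from left to right. Their lengths are $c_1=c_m=c$ and $c_j=e_j$ otherwise. Leave a space $G_j$ between $C_j$ and $C_{j+1}$, and a space $c$ at each end. Multiply all these quantities by a common factor so that the layout fills $[0,1]$. It is symmetric about $\frac12$.

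\medskip\noindent\emph{Step 2: a test for market equilibria.} Take disjoint intervals $Z_1,\dots,Z_m\subset[0,1]$ such that $Z_j$ contains $C_j$ and has its center in $C_j$. Let $r_j$ be its radius. Let $D_j$ be the distance between $Z_j$ and $Z_{j+1}$, and let $D_0,D_m$ be twice the distances from $Z_1$ to $0$ and from $Z_m$ to $1$. Suppose that
\begin{equation}\label{eq:bal}
2kr_j=D_{j-1}+D_j\qquad(1\le j\le m).
\end{equation}
Place a firm at each center, with popularity term $r_j$. Each consumer then prefers the firm whose interval is nearest. So firm $j$ serves a mass $2r_j+\frac12(D_{j-1}+D_j)=r_j/a$. This is a market equilibrium with zones $Z_j$. By Proposition \ref{pro:zone}(ii), it remains one when inactive firms are added anywhere in the clusters.

\medskip\noindent\emph{Step 3: a recursion.} Let $1\le\ell\le m-1$, and suppose that $Z_\ell$ extends $f_\ell\in[0,e_\ell]$ to the right of $C_\ell$. For $j>\ell$, let $Z_j$ start at the left end of $C_j$ and extend $f_j$ beyond its right end, where
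\[
f_j=c_j-\frac{f_{j-1}}{k+1}\quad(j<m),\qquad f_m=c-\frac{f_{m-1}}{k+2}.
\]
By induction, $0\le f_j\le c_j$. Indeed, \eqref{eq:e} gives $f_{j-1}\le e_{j-1}\le2c_j$ for $j<m$, and $f_{m-1}<G_{m-1}=2kc\le(k+2)c$. Thus $Z_j$ has its center in $C_j$, and the intervals are disjoint and stay in $[0,1]$. The recursion can be rewritten as
\[
k(c_j+f_j)=(G_{j-1}-f_{j-1})+(G_j-f_j)\quad(j<m),\qquad k(c+f_m)=(G_{m-1}-f_{m-1})+2(c-f_m).
\]
This is \eqref{eq:bal} for all $j>\ell$.

\medskip\noindent\emph{Step 4: the market equilibria.} For $1\le\ell\le m-1$, define $E_\ell$ by leaving the space between $C_\ell$ and $C_{\ell+1}$ entirely uncovered. That is, use Step 3 with $f_\ell=0$ for the zones $j>\ell$, and its mirror image for the zones $j\le\ell$. In $E_\ell$ we have $f_{\ell+1}=c_{\ell+1}$.

In $E_0$, let $Z_1$ have center $2c$ and radius $e_1$, and use Step 3 with $f_1=e_1$. Equation \eqref{eq:bal} holds for $j=1$ because $2ke_1=2(2c-e_1)+(G_1-e_1)$. Let $E_m$ be the mirror image of $E_0$.

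For $1\le j\le m-1$, the space between $C_j$ and $C_{j+1}$ is covered over a length $e_j$ from the left in $E_{j-1}$. It is covered over a length $e_{j+1}$ from the right in $E_{j+1}$. By \eqref{eq:e}, these two pieces cover all of it. The two end spaces are covered in $E_1$ and $E_{m-1}$. Thus every point of $[0,1]$ lies in a zone of some $E_\ell$.

\medskip\noindent\emph{Step 5: the Nash equilibrium.} The equilibria $E_0,\dots,E_m$ use at most $m(m+1)$ centers. Distribute the $n$ firms over these centers, with at least two at each, and let the shares be those of $E_0$. If a firm moves to $y$, every center is still occupied by one of its rivals. Choose $E_\ell$ with a zone containing $y$, and give its shares to rivals. By Proposition \ref{pro:zone}(ii), this is a market equilibrium in which the deviator gets nothing.
\end{proof}

\subsubsection{Illustrative example: two active firms}

When $N(a)=2$, the construction places two firms at each of $\frac a2$, $\frac a{2-a}$, $a$ and their mirror images. In $E_1$, firms at $\frac a2$ and $1-\frac a2$ share the market equally, and their zones are $[0,a]$ and $[1-a,1]$. In $E_0$, a firm at $a$ has share $\frac1{2-a}$ and a firm at $1-\frac a{2-a}$ has the rest. The center of the market is protected if $a+\frac a{2-a}\ge\frac12$, which is the condition $a\ge\frac{7-\sqrt{33}}4$. Theorem \ref{th:main}(i) shows that no other arrangement, with any number $n\ge3$ of firms, sustains a duopoly for smaller $a$.

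\subsubsection{The size of the largest firm}

Counting active firms does not exclude a dominant firm surrounded by very small ones. The next result shows that this cannot happen near the threshold when $n$ is large.

\begin{proposition}\label{pro:share}
Let $\frac27<a<\frac13$ and $\delta=7-\frac2a$. Every NE satisfies
\[
\max_js_j\le\max\Big\{5\sqrt\delta,\ \frac{80}n\Big\}.
\]
If $n\ge2N(a)(N(a)+1)$, some NE satisfies $\max_js_j>\sqrt\delta/\pi$.
\end{proposition}

\begin{proof}
Claim 2(a) gives $N(a)<\pi/\varphi\le\pi/\sqrt\delta$. The second assertion then follows from Theorem \ref{th:main}(ii).

For the first, we may assume that $\delta<\frac1{25}$, so that $k=\frac{3-\delta}2>1.48$. Let $i$ be a smallest firm, so $s_i\le\frac1n$, and let $X$ be the set of locations of its rivals. Call a gap \emph{wide} if its size $G$ is at least $\frac34g$. In that case $kG-g>g/10$. If Claim 1 applies to a wide gap, then $r_i\ge\frac g{80k}\ge\frac{r_j}{80}$ for every rival $j$, and we are done.

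Otherwise, every wide gap is inner and is covered by admissible intervals, none of which contains it. Let $G_1,\dots,G_M$ be the lengths of the wide gaps in order, and put $G_0=G_{M+1}=\frac34g$. An admissible interval that ends on the right in wide gap $j$ ends on the left in a gap of size at most $G_{j-1}$, and symmetrically. By \eqref{eq:basic}, $(2k+1)G_j\le G_{j-1}+2G_j+G_{j+1}$. Hence
\[
G_{j-1}-2G_j+G_{j+1}\ge-\delta g .
\]
The sequence $G_j-\frac12\delta g\,j(M+1-j)$ is therefore convex, so it is at most its value $\frac34g$ at the endpoints. At an index with $G_j=g$, this yields $(M+1)^2\ge2/\delta$. Since $\frac34gM\le1$, we get $g\le\frac8{3(M+1)}<1.89\sqrt\delta$. Every rival then has $s_j\le\frac{k+2}k\,g<5\sqrt\delta$.
\end{proof}

\subsection{Strong popularity}

\begin{proposition}\label{pro:mono}
Let $n\ge3$. There is an NE with a single active firm if and only if $a\ge\frac13$.
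\end{proposition}

\begin{proof}
Necessity follows from Proposition \ref{pro:weak}, Theorem \ref{th:main}(i) and $N(a)\ge2$.

For $a\ge\frac13$, place firm $1$ at $\frac13$ with share $1$, and place all other firms at $\frac23$. Firm $1$ cannot gain. After any other firm moves, both locations remain occupied. The zone of a monopolist at $\frac13$ contains $[0,\frac23]$, and that of a monopolist at $\frac23$ contains $[\frac13,1]$. One of these zones contains all the firms, including the deviator. Proposition \ref{pro:zone}(ii) concludes.
\end{proof}

\section{Welfare analysis}

As in \cite{FS}, welfare is the consumers' surplus $W=\sum_i\int_{A_i}u_v^i\,dv$. Serving a set of measure $s_i$ from one point costs at least $s_i^2/4$ in distance. Hence
\begin{equation}\label{eq:W}
W\le\theta+\Big(a-\frac14\Big)\sum_is_i^2 .
\end{equation}
For $a>\frac14$, the optimal welfare is therefore $W^*=\theta+a-\frac14$ for every $n$. It is attained only when a firm at $\frac12$ serves everybody.

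\begin{proposition}
Let $a>\frac14$.
\begin{enumerate}
\item[(i)] For $n\ge5$, some NE attains $W^*$ if and only if $a\ge\frac13$.
\item[(ii)] If $a\le\frac27$, every NE satisfies $|W-\theta|\le\frac4n$. Along any sequence of NE with $n\to\infty$, the ratio $W^*/W$ thus tends to $1+\frac{a-1/4}\theta$.
\end{enumerate}
\end{proposition}

For $\frac14<a\le\frac27$, consumers would be best served by a monopoly, but competition fragments the market. With many firms, the prices of anarchy and of stability, where defined, approach the same value above $1$. For $a\ge\frac13$, four inactive firms are enough to bring the price of stability to $1$.

\begin{proof}
(i) Necessity follows from Proposition \ref{pro:mono}. For $a\ge\frac13$, put a firm with share $1$ at $\frac12$, two firms at $\frac13$ and the others at $\frac23$. All firms lie in the zone of the first. Deviations are deterred as in the proof of Proposition \ref{pro:mono}.

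(ii) By \eqref{eq:W} and Proposition \ref{pro:weak}, $W\le\theta+\frac1{28}\cdot\frac{16}n$. For the lower bound, apply \eqref{eq:secure} to a smallest firm. Since $k\ge\frac32$,
\[
\frac1n\ge\frac{(k+2)(k-1)}{k(2k+5)}\,g\ge\frac g7 .
\]
Every consumer is within distance $g/2$ of a firm, so $W\ge\theta-\frac7{2n}$.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Claim 1]
Write $\rho^*=\frac{kG-g}{k(2k+5)}$, and note that $\rho^*\le\frac G{2k+5}$.

\medskip\noindent\emph{Case 1: the gap $[p,q]$ is inner.} Let $y$ be a point of the gap that lies in no admissible interval. The interval with center $p$ and radius $r=\frac G{2k+3}$ is admissible, because its margins are $G-r$ and at least $-2r$. Hence $y-p>\rho^*$, and likewise $q-y>\rho^*$.

Suppose that firm $i$ locates at $y$ and has radius $\rho<\rho^*$ in some market equilibrium. The zones of its rivals are admissible for $X$, so they avoid $y$. Let $p+e$ be the rightmost point of those on the left of $y$, and let $q-e'$ be the leftmost point of those on the right.

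A rival on the left offers consumer $v$ at most $\theta+p+e-v$, and a rival on the right offers at most $\theta+v-q+e'$. So firm $i$ is strictly preferred to the rivals on the left when $v>v^-$, and to those on the right when $v<v^+$, where
\[
v^-=\tfrac12(p+e+y-\rho)\ge p,\qquad v^+=\tfrac12(q-e'+y+\rho)\le q .
\]
Thus $(k+2)\rho\ge v^+-v^-$, that is,
\begin{equation}\label{eq:dev}
(2k+2)\rho\ge G-e-e'.
\end{equation}
Let $j$ be a rival whose zone ends at $p+e$, so that $r_j\ge e$. By Proposition \ref{pro:zone}(iii), its customers lie in $[p+e-2r_j-\frac g2,\,v^-]$. Hence $2kr_j\le g+y-p-e-\rho$. With the symmetric bound, we obtain
\begin{equation}\label{eq:riv}
(2k+1)e\le g+(y-p)-\rho,\qquad(2k+1)e'\le g+(q-y)-\rho .
\end{equation}
Combining \eqref{eq:dev} and \eqref{eq:riv} gives $(4k^2+6k)\rho\ge2(kG-g)$. This contradicts $\rho<\rho^*$.

\medskip\noindent\emph{Case 2: the gap is outer}, say $[0,q]$ with $G=2q$. An admissible interval with overshoot $e$ into this gap satisfies $2ke\le G-2e+g$. So $e\le t_0:=\frac{G+g}{2k+2}$. We have $\rho^*<t_0$, and $t_0<q$ because $kG>g$.

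Let firm $i$ locate at $y=q-t$ with $t\in(t_0,q)$, and suppose that its radius is $\rho<\rho^*$ in some market equilibrium. With $e'$ and $v^+$ as above, it serves $[0,v^+)$. Hence $(2k+3)\rho\ge G-t-e'$. The second inequality of \eqref{eq:riv} still holds, and we get
\[
(4k^2+8k+2)\rho\ge2(kG-g)-(2k+2)(t-t_0).
\]
Since $4k^2+8k+2<2k(2k+5)$, this contradicts $\rho<\rho^*$ when $t$ is chosen close enough to $t_0$.
\end{proof}

\begin{proof}[Proof of Claim 2]
The function $Q(t)=\sin t/\sin(t+\varphi)$ is strictly increasing on $(0,\pi-\varphi)$. From $\tan\psi=\frac{2k+2}{2k+1}\sin\varphi$ and $\cos\varphi=k-\frac12$, we get $Q(\psi)=F$.

(a) Since $F<1=Q(\frac{\pi-\varphi}2)$, we have $\psi<\frac{\pi-\varphi}2$, so $\nu>1$. Since $\tan\psi>\sin\varphi>\tan\frac\varphi2$, we have $\psi>\frac\varphi2$, so $\nu<\pi/\varphi-1$. Finally, $\nu>2$ means that $F<Q(\frac\pi2-\varphi)=k-\frac12$. This is equivalent to $(2k+1)(2k^2+k-4)>0$.

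For (b) and (c), put $\chi=\frac12(\pi-m\varphi)$, so that $w_j=\sin(\chi+j\varphi)$. All $w_j$ are positive if $\chi>0$, and $m<\nu$ is equivalent to $\chi>\psi$.

(b) We have $w_{j-1}/w_j=Q(\chi+(j-1)\varphi)>Q(\psi)=F$. The bound on $w_{j+1}$ follows by symmetry.

(c) By (a), $m<\pi/\varphi$, so $0<\chi\le\psi$. Hence $w_0/w_1=Q(\chi)\le F$.
\end{proof}

\begin{proof}[Proof of Claim 3]
Write $G=G_j$, and consider the block just to the left of this barrier. Let $P$ be its last point, and let $L$ be the size of the gap just before it. Thus $L=G_{j-1}$ if $j\ge2$, and $L=2\min X$ if $j=1$. Let $R$ be the supremum of the radii of admissible intervals centered in the block. Call a gap between two points of the block \emph{internal}. An internal gap is not a barrier, so its length is at most $R$.

Suppose that an admissible interval $B$, of radius $r$, has an overshoot $e$ that violates the claim. In particular,
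\begin{equation}\label{eq:viol}
e>\frac{k+2}{k(2k+3)}\,G .
\end{equation}
Let $J$ be the gap in which $B$ ends on the left, and let $h$ be its size. By \eqref{eq:basic},
\begin{equation}\label{eq:h}
h\ge(2k+1)e-G>\max\{G_{j-1},FG\}.
\end{equation}

\medskip\noindent\emph{Step 1: $L\le R$, and $L\le R/k$ if $j=1$.} If $j\ge2$, then $h>L$. So $J$ is internal and $L<h\le R$.

If $j=1$, take an admissible interval $B_0$ containing $0$, of radius $r_0$. It is centered in the first block. Moreover $2r_0\ge L$ and $2kr_0\le\mu^+(B_0)$. If $B_0$ ended in the barrier, we would have $kP\le2kr_0\le G$. As $\mu^-(B)\le2(P-r)$, the admissibility of $B$ would then give
\[
(2k+3)e\le2P+G\le\frac{k+2}k\,G,
\]
contrary to \eqref{eq:viol}. So $B_0$ ends on the right in an internal gap, and $kL\le R$.

\medskip\noindent\emph{Step 2: $J$ is internal, and an admissible interval containing it also contains $P$.} By Step 1, admissible intervals centered in the block have left margin at most $R$. Their right margin is at most $\max\{R,G\}$. Hence $2kR\le R+\max\{R,G\}$. Since $R\ge e>0$ and $k>1$, it follows that $R\le G/\lambda$.

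The condition $4k^2\ge5$ is equivalent to $F\ge\frac1{k\lambda}$. So \eqref{eq:h} gives $h>R/k$. With Step 1, this shows that $J$ is internal also when $j=1$. Write $J=[P-d-h,\,P-d]$ with $d\ge0$.

Let $B'$ be an admissible interval containing $J$. Its radius $r'$ is at least $h$. If it ended on the right in an internal gap, we would have $2kh\le2R$, which is false. Thus $B'$ contains $P$ and ends in the barrier.

\medskip\noindent\emph{Step 3: conclusion.} The left overshoot of $B$ is $2r-e-d\ge0$. Its admissibility therefore reads
\begin{equation}\label{eq:B}
(2k+2)r\le G+h+d .
\end{equation}

Suppose first that the center of $B'$ is to the left of $J$. Then $h+d\le r'\le G/\lambda$. Using $r\ge e$ in \eqref{eq:B}, we get $e\le\frac{kG}{\lambda(k+1)}$.

Suppose next that the center of $B'$ is to the right of $J$. Then its overshoot into the barrier is at least $h-d$. So $2kh\le R+G-(h-d)$, and therefore
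\[
(2k+1)h-d\le\frac{2k}\lambda\,G .
\]
Using $2r\ge e+d$ in \eqref{eq:B} gives $(k+1)e+kd\le G+h$. Add $k$ times the displayed inequality to this one:
\[
(k+1)(\lambda h+e)\le\frac{2k^2+2k-1}\lambda\,G .
\]
By \eqref{eq:h}, $\lambda h+e\ge4k^2e-\lambda G$. We obtain
\[
e\le\frac{4k^2+2k-1}{4k\lambda(k+1)}\,G .
\]
This bound is weaker than the one in the first case, so it holds in both cases. However,
\[
\frac{k+2}{k(2k+3)}-\frac{4k^2+2k-1}{4k\lambda(k+1)}=\frac{4k^2-5}{4k\lambda(k+1)(2k+3)}\ge0,
\]
which contradicts \eqref{eq:viol}. The statement on the left follows by reflection.
\end{proof}

\end{document}
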